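# Minimax bootstrap inference for a linear model with heteroskedastic and dependent errors: arbitrary designs and no sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Politis proved that a dependent wild bootstrap is consistent for a bounded number of linear combinations of a sparse parameter in the model $y=X\beta+\epsilon$, with dependent and non-stationary errors. This paper keeps their error model, removes sparsity, and determines for every full-rank design how well the sampling distribution can be estimated. The answer is an index $\omega$ computed from the design by a convex program. For one least squares contrast, a corrected bootstrap has error at most $C\omega$ at every sample size, and no procedure has worst-case error below $c\omega$. For boundedly many contrasts, $\omega\to0$ is necessary and sufficient for uniform consistency.

The method extends to exponentially many contrasts and to the debiased and threshold ridge estimator. For Gaussian designs we find the exact order of $\omega$, which tends to zero precisely when $(n-p)/\sqrt n\to\infty$.

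## 1 Introduction

Inference in a linear model with serially dependent errors is well understood when the number of parameters is fixed. Residuals are then close to the errors, and they can be inserted into a kernel covariance estimator (Newey and West [1], Andrews [2]) or a dependent wild bootstrap (Shao [3]). This argument breaks down when the dimension $p$ is comparable to the sample size $n$.

One remedy is sparsity; see Chernozhukov et al. [4] and Adamek et al. [5] for methods based on the Lasso. Zhang and Politis [6] treated non-stationary, nonlinear errors using the debiased and threshold ridge estimator of [7]. Their main result, theorem 3, gives bootstrap consistency for $\gamma=M\beta$. It requires $o(\sqrt n)$ large coefficients, a gap between large and small coefficients, a bounded number $p_1$ of rows in $M$, and normalized weights of order $o(n^{-1/4})$.

Another line of work allows dense parameters. Cattaneo et al. [8] corrected the variance estimator for independent errors when leverages stay below $1/2$. Kline et al. [9] and Jochmans [10] used leave-out estimators, and D'Adamo [11] treated clusters of bounded size. Lahiry and Tieplova [12] obtained coordinatewise inference from ridge regression for row-dependent random designs. These papers give sufficient conditions. We know of no earlier characterization of the designs for which the sampling distribution can be estimated under non-stationary serial dependence.

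This paper provides one, and improves theorem 3 of [6] as follows.

* For each $n$, each design and each contrast, the minimax error in estimating the sampling distribution of least squares has the order of a computable index $\omega$. A corrected bootstrap attains it. The parameter $\beta$ is unrestricted.
* For bounded $p_1$, the single condition $\omega\to0$ replaces all assumptions of [6] other than the one on the errors, and it is necessary.
* The number of contrasts may grow exponentially in a power of $n$, with only $m>4$ moments. The estimator of [6] is covered too, and its support may have size proportional to $n$.

Several ideas are borrowed. Quadratic variance estimators that annihilate the design go back to Rao [13]. The duality between a bias–variance program and a two-point lower bound is that of Donoho [14]. Our normal approximation combines the resampling identity of Chatterjee [15], a symmetry argument of Shao and Zhang [16], and the smoothing of Chernozhukov et al. [17]. For unweighted stationary sums, optimal approximation rates are due to Jirak [18] and Jirak et al. [19].

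Section 2 sets out notation and assumptions. Section 3 contains the consistency and Gaussian approximation results, and section 4 the algorithm and the main theorem. Section 5 evaluates $\omega$, and section 6 concludes. Proofs are in the appendix.

## 2 Preliminaries

Consider $y=X\beta+\epsilon$, where $X$ is a fixed $n\times p$ matrix of rank $p\le n$ with smallest singular value $\lambda_p$. The target is $\gamma=M\beta$, where $M$ has $p_1$ nonzero rows. Random designs are handled by conditioning.

We write $|\cdot|_q$ for vector norms, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm. For two laws, $\operatorname{dist}$ is the largest difference between the probabilities they give to a rectangle.

**Errors.** Let $\epsilon_t=g_t(\ldots,e_{t-1},e_t)\in L^m$ be centered, where the $e_r$ are independent and everything may depend on $n$. Put $\Sigma=\mathbf E\epsilon\epsilon^T$. Following Wu [20] and [6], let $\delta_j$ be the maximum over $t$ of the $L^m$ norm of the change in $\epsilon_t$ when $e_{t-j}$ is replaced by an independent copy. Set $\delta_j=0$ for $j<0$.

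Fix $m\ge4$, $\alpha>1$, $C_\epsilon\ge2\sqrt m$ and $0<c_\Sigma\le1/2$. The class $\mathcal E$ consists of the errors with
$$\sum_{j\ge k}\delta_j\le C_\epsilon(1+k)^{-\alpha}\quad(k\ge0),\qquad \lambda_{\min}(\Sigma)\ge c_\Sigma .$$
The restrictions on $C_\epsilon$ and $c_\Sigma$ only ensure that $\mathcal E$ contains small perturbations of Gaussian white noise. Constants $c,C>0$ depend only on the fixed constants in the hypotheses.

**Estimator.** For a ridge parameter $\rho\ge0$, let $\widetilde\beta=Ty$, where
$$T=\{I+\rho(X^TX+\rho I)^{-1}\}(X^TX+\rho I)^{-1}X^T .$$
For a threshold $b>0$, let $\mathcal N=\{j:|\beta_j|>b\}$ and $\widehat{\mathcal N}=\{j:|\widetilde\beta_j|>b\}$. For $b=0$, both sets are $\{1,\ldots,p\}$. Put $\widehat\beta_j=\widetilde\beta_j\mathbf 1_{j\in\widehat{\mathcal N}}$ and $\widehat\gamma=M\widehat\beta$. This is the estimator of [6] when $b>0$, and *least squares* when $\rho=b=0$.

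Let $M_{i,\mathcal N}\in\mathbf R^p$ be row $i$ of $M$ with its entries outside $\mathcal N$ set to zero. Define
$$\tau_i^2=|T^TM_{i,\mathcal N}|_2^2+n^{-1}\mathbf 1_{b>0},\qquad v_i=T^TM_{i,\mathcal N}/\tau_i,\qquad \mathcal M=\{i:v_i\ne0\}.$$
A hat on these quantities means that $\widehat{\mathcal N}$ replaces $\mathcal N$. Let $W=(v_i^T\epsilon)_{i\in\mathcal M}$, with covariance matrix $\Omega$. Put
$$c^*=\max_i|v_i|_\infty,\qquad \ell=1+\log p_1,\qquad D=\min(p_1^2,n)^{2/m}.$$
For least squares, $|v_i|_2=1$ and $W_i=(\widehat\gamma_i-\gamma_i)/\tau_i$ exactly.

**The design index.** Let $H$ be the projection onto the column space of $X$, and $R=I-H$. When $b>0$ we also allow a *selected version*, in which $H$ uses only the columns in $\mathcal N$. For an $n\times n$ matrix define
$$\|\Delta\|_{(\alpha)}=\sup_{k\ge0}(1+k)^\alpha\sum_{j\ge k}\max_{|s-t|=j}|\Delta_{st}|,\qquad \mathcal D=\{\Delta=\Delta^T:\|\Delta\|_{(\alpha)}\le1\}.$$
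For $|u|_2,|v|_2\le1$ and $w\ge1$, let
$$J_w(B;u,v)=\max_{\Delta\in\mathcal D}|\operatorname{tr}(B\Delta)-u^T\Delta v|+w\|B\|_F,\qquad \omega_w(u,v)=\min_{B=B^T=RBR}J_w(B;u,v). \tag{1}$$
The two terms control the bias and the fluctuation of $y^TBy$ as an estimator of $u^T\Sigma v$. Since $\mathcal D$ is a projection of a polytope with $O(n^2)$ constraints, (1) is a second-order cone program of polynomial size. Appendix A shows that
$$\omega_w(u,v)=\max\{u^T\Delta v:\ \Delta\in\mathcal D,\ \|R\Delta R\|_F\le w\}. \tag{2}$$
The design index is $\omega=\max_{i,j}\omega_1(v_i,v_j)$.

**Assumptions**

1. $\epsilon\in\mathcal E$.
2. $\mathcal M\neq\emptyset$, $\min_{i\in\mathcal M}|v_i|_2$ is bounded away from zero, and $D\ell^{9/2}c^*\to0$.
3. $\ell^2\max_{i,j}\omega_{D\ell}(v_i,v_j)\to0$.
4. The biases satisfy
$$\frac{\rho^2|\beta|_2}{\lambda_p^3}+\max_i\frac1{\tau_i}\Big|\sum_{j\notin\mathcal N}M_{ij}\beta_j\Big|=o(\ell^{-1/2}).$$
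If $b>0$, then $\min_j\big||\beta_j|-b\big|\ge cb$ and $p^{1/m}=o(\lambda_pb)$. In the selected version, $\beta_j=0$ for $j\notin\mathcal N$.

**Remark 1.** Assumption 4 is empty for least squares. Taking $\Delta=\operatorname{diag}(v_t^2)/|v|_4^2$ in (2) gives
$$|v|_\infty^2\le|v|_4^2\le\omega_1(v,v). \tag{3}$$
Also $\omega_w\le w\omega_1$. So for least squares with bounded $p_1$, assumptions 2 to 4 together are equivalent to $\omega\to0$.

## 3 Consistency and Gaussian approximation theorem

The covariance estimator below does not need residuals that are close to the errors.

**Theorem 1.** *Suppose assumption 1.*

*1. If $RX\beta=0$ and the $B_{ij}=RB_{ij}R$ are nonrandom symmetric matrices, then*
$$\mathbf E\max_{i,j\in\mathcal M}|y^TB_{ij}y-\Omega_{ij}|\le C\max_{i,j\in\mathcal M}J_{D\ell}(B_{ij};v_i,v_j).$$

*2. Under assumption 4, $Prob(\widehat{\mathcal N}=\mathcal N)\to1$, and on this event*
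$$\max_{i\le p_1}\big|(\widehat\gamma_i-\gamma_i)/\widehat\tau_i-v_i^T\epsilon\big|=o(\ell^{-1/2}).$$

**Theorem 2.** *Suppose assumption 1.*

*1. For every unit vector $v$, $\operatorname{dist}\big(\mathcal L(v^T\epsilon),N(0,v^T\Sigma v)\big)\le C|v|_4^2$.*

*2. Under assumption 2, $\operatorname{dist}\big(\mathcal L(W),N(0,\Omega)\big)\to0$. The matrix $\Omega$ may be singular.*

By (3), the error in part 1 is at most $C\omega_1(v,v)$. This is why one index governs both the variance estimate and the normal approximation.

## 4 A design-corrected bootstrap

A dependent wild bootstrap with kernel matrix $K$ estimates $v^T\Sigma v$ by $v^T(K\circ\widehat\epsilon\widehat\epsilon^T)v$, where $\circ$ is the entrywise product. Take least squares residuals, a unit vector $v$ and $\Sigma=I$. The estimate then has mean $1-v^T(K\circ H)v$. If $X$ consists of three stacked identity matrices and $K$ vanishes at lags $p$ and beyond, this mean is $2/3$. The following algorithm keeps the Gaussian resampling and corrects its covariance.

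**Algorithm 1 (Bootstrap inference and hypothesis testing).**

**Input:** $X,y,M,\rho,b$, the exponents $\alpha,m$, and a level $1-\alpha_0$. For testing $M\beta=z$, also $z$.

1. Compute $\widehat\gamma$, $\widehat\tau_i$ and $\widehat v_i$. In the selected version, form $R$ from the columns in $\widehat{\mathcal N}$.
2. For $i,j\in\widehat{\mathcal M}$, let $B_{ij}=B_{ji}$ solve (1) for $(\widehat v_i,\widehat v_j)$ with $w=D\ell$. Put $\widehat\Omega_{ij}=y^TB_{ij}y$.
3. Let $\widehat\Omega_+$ be a positive semi-definite matrix nearest to $\widehat\Omega$ in the entrywise maximum norm.
4. Draw $Z^*$ from $P^*=N(0,\widehat\Omega_+)$. Let $c^*_{1-\alpha_0}$ be the conditional $1-\alpha_0$ quantile of $|Z^*|_\infty$.
5. (a) Report the region $\{\gamma:\max_i|\widehat\gamma_i-\gamma_i|/\widehat\tau_i\le c^*_{1-\alpha_0}\}$. (b) Reject $M\beta=z$ if $z$ lies outside it.

For least squares, define the risk of any estimator $\widehat P=\widehat P(y)$ of the sampling distribution by
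$$\mathfrak r(\widehat P)=\sup_{\beta\in\mathbf R^p,\ \epsilon\in\mathcal E}\mathbf E\operatorname{dist}\big(\widehat P,\mathcal L(W)\big).$$

**Theorem 3.**

*1. For least squares with $p_1=1$, and for every $n$, $X$ and $M$,*
$$c\,\omega\le\inf_{\widehat P}\mathfrak r(\widehat P)\le\mathfrak r(P^*)\le C\omega .$$
*The constants depend only on $m,\alpha,C_\epsilon,c_\Sigma$.*

*2. For least squares with $p_1=O(1)$, the following are equivalent: $\omega\to0$; $\mathfrak r(P^*)\to0$; $\inf_{\widehat P}\mathfrak r(\widehat P)\to0$.*

*3. For general $\rho,b,p_1$, suppose assumptions 1 to 4. Let $F(x)=Prob(|Z|_\infty\le x)$ with $Z\sim N(0,\Omega)$. Then*
$$\sup_x\big|Prob(|Z^*|_\infty\le x\mid y)-F(x)\big|=o_p(1),$$
$$Prob\Big(\max_{i\le p_1}\frac{|\widehat\gamma_i-\gamma_i|}{\widehat\tau_i}\le c^*_{1-\alpha_0}\Big)\to1-\alpha_0 .$$
*For least squares, both statements hold uniformly over $\beta\in\mathbf R^p$ and $\epsilon\in\mathcal E$.*

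Exact minimizers are not needed in part 3. Its proof applies to any feasible matrices with $\ell^2\max_{i,j}J_{D\ell}(B_{ij};v_i,v_j)\to0$.

## 5 Evaluating the design index

Let $h_k$ be the largest operator norm of a principal submatrix of $H$ formed by at most $k$ consecutive indices. Thus $h_1$ is the maximal leverage, and $h_k\le kh_1$.

**Theorem 4.** *Let $k\ge1$ be an integer.*

*1. If $h_k\le h<1/2$, then*
$$\omega_w(u,v)\le C_h\big(k^{-\alpha}+w\sqrt k\,|u|_4|v|_4\big). \tag{4}$$
*If this hypothesis holds for $k=\lceil n^{1/(2\alpha+1)}\rceil$, and $|v_t|\asymp n^{-1/2}$ uniformly in $t$, then $\omega_1(v,v)\asymp n^{-\alpha/(2\alpha+1)}$.*

*2. Consider least squares with $p<n$ and $X=AZ\Gamma$. Here $Z$ has i.i.d. standard normal entries, $A$ and $\Gamma$ are nonrandom and invertible, $A$ has bounded condition number, and $M$ is nonrandom. Put*
$$r_n=\min\Big\{1,\Big(\frac{\sqrt n}{n-p}\Big)^{2\alpha/(2\alpha+1)}\Big\}.$$

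*(a) If $p_1=O(1)$, then $\omega=O_p(r_n)$. If also $A=I$, then $1/\omega=O_p(1/r_n)$.*

*(b) If $n^{1/2+2/m}\log^5(np_1)=o(n-p)$, the limits in assumptions 2 and 3 hold in probability.*

The rate in part 1 is the same as for $R=I$, that is, for observed errors. In part 2, $A$ permits serially correlated regressors and $\Gamma$ permits arbitrary collinearity.

For independent Gaussian rows, theorems 3 and 4 show that the minimax rate is $r_n$. Uniform consistency is therefore possible exactly when $(n-p)/\sqrt n\to\infty$. If $\limsup p/n<1$ and $m>4$, part 2(b) allows $\log p_1=o(n^{(m-4)/(10m)})$. This includes simultaneous intervals for all coordinates of a dense $\beta$.

**Example 1.** The constant $1/2$ cannot be raised. For $1/2<h<1$, stack $\sqrt h\,I_p$ on $\sqrt{1-h}\,I_p$. Then $h_k=h$ for $k\le p$. The matrix $\Delta=\operatorname{diag}(hI_p,-(1-h)I_p)$ lies in $\mathcal D$ and has $R\Delta R=0$. By (2), $\omega\ge2h-1$ for every least squares contrast.

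**Example 2.** A small fixed bound on ordinary leverage is not enough. Let $X$ consist of indicators of consecutive blocks of length $q$. Then $h_1=p/n=1/q$, but $\Delta=q^{-\alpha}H$ gives $\omega\ge q^{-\alpha}$.

**Remark 2.** The bound (4) is attained without solving (1). Put $\kappa=1-2h$, $\nu=\kappa/(1-h)$ and $L=1+16/\kappa^2$. Let $\Phi_a$ multiply entry $(s,t)$ of a matrix by $(1-|s-t|/a)_+$, and set $\Psi=(L\Phi_k-\Phi_{k/L})/(L-1)$. The recursion
$$S\leftarrow\Psi\big(S+\nu(Ryy^TR-RSR)\big) \tag{5}$$
converges geometrically to a matrix $\widehat\Sigma$, and step 2 may use $\widehat\Omega_{ij}=\widehat v_i^T\widehat\Sigma\widehat v_j$. The map $\Psi$ is a flat-top taper of Politis and Romano [21]. For independent errors, iterated bias corrections were studied by Cribari-Neto et al. [22].

**Remark 3.** The assumptions of [6] imply assumptions 1, 2 and 4, apart from the last sentence of assumption 4. The lower bound on $|v_i|_2$ is shown in the proof of their theorem 2. For bounded $p_1$, their condition $c^*=o(n^{-1/4}\log^{-z}n)$ becomes $c^*\to0$, and their rank condition disappears.

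They also assume bounded entries and $\lambda_p\ge cn^\eta$, so the selected version has $h_k\le Ck|\mathcal N|n^{-2\eta}$. Letting $k$ grow slowly in (4) verifies assumption 3 whenever $|\mathcal N|=o(n^{2\eta})$, compared with $o(n^{\eta-1/m})$ in [6].

One case of their theorem lies outside ours: nonzero coefficients below the threshold, combined with a full design that violates assumption 3.

## 6 Conclusion

Under the error model of [6], the index $\omega$ decides whether the distribution of boundedly many least squares contrasts can be estimated uniformly. For one contrast it also gives the best possible error, at every sample size and for every design. For growing $p_1$ our conditions are sufficient, and we do not claim that their powers of $\ell$ and $D$ are optimal.

## References

[1] W. K. Newey and K. D. West. A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. *Econometrica* 55, 1987.

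[2] D. W. K. Andrews. Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica* 59, 1991.

[3] X. Shao. The dependent wild bootstrap. *J. Amer. Statist. Assoc.* 105, 2010.

[4] V. Chernozhukov, W. K. Härdle, C. Huang and W. Wang. LASSO-driven inference in time and space. arXiv:1806.05081.

[5] R. Adamek, S. Smeekes and I. Wilms. Lasso inference for high-dimensional time series. arXiv:2007.10952.

[6] Y. Zhang and D. N. Politis. Debiased and threshold ridge regression for linear model with heteroskedastic and dependent error. arXiv:2110.13498, 2021. Journal version: *J. R. Stat. Soc. B*, 2023, 327–355. Our comparisons refer to the 2021 text.

[7] Y. Zhang and D. N. Politis. Ridge regression revisited: debiasing, thresholding and bootstrap. *Ann. Statist.* 50, 2022.

[8] M. D. Cattaneo, M. Jansson and W. K. Newey. Inference in linear regression models with many covariates and heteroskedasticity. arXiv:1507.02493.

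[9] P. Kline, R. Saggio and M. Sølvsten. Leave-out estimation of variance components. arXiv:1806.01494.

[10] K. Jochmans. Heteroskedasticity-robust inference in linear regression models with many covariates. arXiv:1809.06136.

[11] R. D'Adamo. Cluster-robust standard errors for linear regression models with many controls. arXiv:1806.07314.

[12] S. Lahiry and D. Tieplova. Inference in high-dimensional time series regression models. arXiv:2611.39476.

[13] C. R. Rao. Estimation of heteroscedastic variances in linear models. *J. Amer. Statist. Assoc.* 65, 1970.

[14] D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 1994.

[15] S. Chatterjee. A new method of normal approximation. *Ann. Probab.* 36, 2008.

[16] Q.-M. Shao and Z.-S. Zhang. Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Ann. Probab.* 47, 2019.

[17] V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2013.

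[18] M. Jirak. Berry–Esseen theorems under weak dependence. *Ann. Probab.* 44, 2016.

[19] M. Jirak, D. Peer and W. B. Wu. Gaussian approximation for maxima under physical dependence. arXiv:2612.26982.

[20] W. B. Wu. Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci.* 102, 2005.

[21] D. N. Politis and J. P. Romano. Bias-corrected nonparametric spectral estimation. *J. Time Ser. Anal.* 16, 1995.

[22] F. Cribari-Neto, S. L. P. Ferrari and G. M. Cordeiro. Improved heteroscedasticity-consistent covariance matrix estimators. *Biometrika* 87, 2000.

[23] V. Chernozhukov, D. Chetverikov and K. Kato. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2017.

[24] V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike. Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50, 2022.

[25] B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18, 2008.

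## A Some useful results

We use two published Gaussian inequalities. Let $Z,Z'$ be centered normal vectors in $\mathbf R^N$, with the variances of $Z$ bounded below, and put $\ell_N=1+\log N$. Nazarov's inequality ([23], lemma A.1) states that for $x\in\mathbf R^N$ and $t>0$,
$$Prob(Z\le x+t\mathbf 1)-Prob(Z\le x)\le Ct\sqrt{\ell_N}. \tag{6}$$
Proposition 2.1 of [24], applied to $(Z,-Z)$ and $(Z',-Z')$, gives
$$\operatorname{dist}(\mathcal L(Z),\mathcal L(Z'))\le C\ell_N\max_{i,j}|\mathbf EZ_iZ_j-\mathbf EZ'_iZ'_j|^{1/2}. \tag{7}$$

For an independent sequence, let $\mathbf E_r$ denote conditioning on the variables up to time $r$, and let $\mathcal P_r=\mathbf E_r-\mathbf E_{r-1}$. By Jensen's inequality, $\|\mathcal P_r\xi\|_q$ is at most the $L^q$ change in $\xi$ when variable $r$ is resampled. Orthogonality gives $|\Sigma_{t,t+j}|\le\sum_a\delta_a\delta_{a+j}$. From this and $\alpha>1$,
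$$\|\Sigma\|_{(\alpha)}\le C_\epsilon^2,\qquad \sum_{a,a'\ge0}\min(\delta_a,\delta_{a'})\le\sum_{a\ge0}(2a+1)\delta_a\le C. \tag{8}$$

Let $\Delta^{[k]}$ keep the entries of $\Delta$ with $|s-t|<k$. Row sums and the Cauchy–Schwarz inequality give, for $\Delta\in\mathcal D$,
$$\|\Delta\|_{op}\le2,\qquad\|\Delta-\Delta^{[k]}\|_{op}\le2k^{-\alpha},\qquad\|(uv^T)^{[k]}\|_F\le\sqrt{2k}\,|u|_4|v|_4. \tag{9}$$

To prove (2), drop the absolute value in (1), which is allowed because $\mathcal D=-\mathcal D$. As $\mathcal D$ is compact and convex, the minimax theorem lets us minimize over $B$ first. The infimum of $w\|B\|_F-\operatorname{tr}(BR\Delta R)$ is $0$ if $\|R\Delta R\|_F\le w$, and $-\infty$ otherwise. This gives (2). In particular $\omega\le2$.

**Lemma 1.** *Fix $q\ge2$.*

*1. Let $Q_i=\sum_sx_{is}$, $i\le N$, be finite sums of $L^q$ martingale differences for one filtration. Put $V_i=\sum_s(x_{is}^2+\mathbf E_{s-1}x_{is}^2)$. Then*
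$$\|\max_i|Q_i|\|_q\le C\sqrt{\ell_N}\,\|\max_iV_i^{1/2}\|_q .$$

*2. Let $(\xi_s)$ be at most $n$ centered variables in $L^q$, and let $|a_i|_2\le1$ for $i\le N$. Then*
$$\Big\|\max_i\Big|\sum_sa_{is}\xi_s\Big|\Big\|_q\le C\sqrt{\ell_N}\min(N,n)^{1/q}\,\theta$$
*in either of two cases:*

*(a) the $\xi_s$ are martingale differences with $\|\xi_s\|_q\le\theta$;*

*(b) they are functions of an independent sequence, resampling variable $s+j$ changes $\xi_s$ by at most $\theta_j$ in $L^q$, and $\theta=\sum_{j\in\mathbf Z}\theta_j$.*

*Proof.* Part 1 is Burkholder's good-$\lambda$ argument with the supermartingale of [25]. Since $e^{x-x^2/2}\le1+x+x^2/2$, the process $\exp(tQ_i-t^2V_i/2)$ formed from partial sums is a supermartingale for every real $t$.

Let $Q^*$ be the largest absolute partial sum over all $i$, and let $V^*=\max_iV_i^{1/2}$. Stop when some partial sum first exceeds $x$ in absolute value. If $Q^*>2x$ and $V^*\le\zeta x$ with $\zeta\le1/2$, some martingale must afterwards move by more than $x/2$. The maximal inequality for nonnegative supermartingales therefore gives
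$$Prob(Q^*>2x,\ V^*\le\zeta x)\le2Ne^{-1/(8\zeta^2)}Prob(Q^*>x).$$
Take $\zeta^{-2}=8\log(2^{q+2}N)$ and integrate against $qx^{q-1}dx$. This yields $2^{-q-1}\mathbf EQ^{*q}\le\zeta^{-q}\mathbf EV^{*q}$.

In case (a), $V_i=\sum_sa_{is}^2U_s^2$, where $U_s^2=\xi_s^2+\mathbf E_{s-1}\xi_s^2$ and $\|U_s\|_q\le\sqrt2\theta$. Both $\|V_i^{1/2}\|_q\le\sqrt2\theta$ and $V^*\le\max_sU_s$ hold. Hence $\|V^*\|_q\le\sqrt2\min(N,n)^{1/q}\theta$.

In case (b), write $\xi_s=\sum_j\mathcal P_{s+j}\xi_s$ and apply (a) for each $j$. ∎

**Lemma 2.** *Under assumption 1, nonrandom matrices with $\|B_i\|_F\le1$, $i\le N$, satisfy*
$$\big\|\max_i|\epsilon^TB_i\epsilon-\operatorname{tr}(B_i\Sigma)|\big\|_{m/2}\le C\ell_N\min(N,n)^{2/m}.$$

*Proof.* Put $d_r^a=\mathcal P_r\epsilon_{r+a}$, with the value zero if $r+a\notin[1,n]$. Then $\|d_r^a\|_m\le\delta_a$ and
$$\epsilon^TB_i\epsilon=\sum_{a,a'\ge0}\sum_{r,r'}(B_i)_{r+a,r'+a'}\,d_r^ad_{r'}^{a'} .$$
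Fix $a,a'$. The terms with $r'<r$ form the martingale $\sum_rd_r^aY_{ir}$, where
$$Y_{ir}=\sum_{r'<r}(B_i)_{r+a,r'+a'}d^{a'}_{r'} .$$
For this martingale $V_i=\sum_rU_r^2Y_{ir}^2$, with $\|U_r\|_m\le\sqrt2\delta_a$. Let $b_{ir}$ be the Euclidean norm of row $r+a$ of $B_i$.

If $N\le n$, use $\|Y_{ir}\|_m\le C\delta_{a'}b_{ir}$ and Minkowski's inequality in $L^{m/4}$. They give $\|V_i^{1/2}\|_{m/2}\le C\delta_a\delta_{a'}$ for each $i$. If $N>n$, use
$$V_i^{1/2}\le\max_rU_r\cdot\max_{i,r}|Y_{ir}|/b_{ir}$$
and apply lemma 1.2(a) to the at most $nN\le N^2$ ratios. In both cases lemma 1.1 bounds the contribution by $C\ell_N\min(N,n)^{2/m}\delta_a\delta_{a'}$. The terms with $r<r'$ are handled in the same way.

For $r=r'$, resampling $e_{r-j}$, $j\ge0$, changes $d_r^a$ by at most $2\delta_{a+j}$ in $L^m$. It therefore changes $d_r^ad_r^{a'}$ by at most $2(\delta_{a+j}\delta_{a'}+\delta_a\delta_{a'+j})$ in $L^{m/2}$. Apply lemma 1.2(b) to the centered products. The sums over $a,a',j$ are bounded by (8). ∎

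## B Proof of theorem 1 and theorem 2

*Proof of theorem 1.* In part 1, $y^TB_{ij}y=\epsilon^TB_{ij}\epsilon$. By (8), its bias is at most $C_\epsilon^2$ times the first term of $J_{D\ell}$. Lemma 2 with $N\le p_1^2$ controls the fluctuation.

For part 2, let $\lambda$ be a singular value of $X$. The corresponding singular value $t$ of $T$ satisfies
$$1-\lambda t=\frac{\rho^2}{(\lambda^2+\rho)^2},\qquad \frac{\lambda}{\lambda^2+\rho}\le t\le\frac1\lambda .$$
Hence, for every $a\in\mathbf R^p$,
$$|T^Ta|_2\le|a|_2/\lambda_p,\qquad|a^T(TX-I)\beta|\le|T^Ta|_2\,\rho^2|\beta|_2/\lambda_p^3. \tag{10}$$
Lemma 1.2(b) with $N=1$ gives $\|(T\epsilon)_j\|_m\le C/\lambda_p$. Thus $|\widetilde\beta-\beta|_\infty=O_p(p^{1/m}/\lambda_p)$. When $b>0$ this is $o_p(b)$, so $\widehat{\mathcal N}=\mathcal N$ with probability tending to one. On that event,
$$\widehat\gamma_i-\gamma_i=\tau_iv_i^T\epsilon+M_{i,\mathcal N}^T(TX-I)\beta-\sum_{j\notin\mathcal N}M_{ij}\beta_j .$$
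Now apply (10) and assumption 4. ∎

For theorem 2, let $(e'_r)$ be an independent copy of $(e_r)$. For a function $\xi$ of $(e_r)$, let $\nabla_r\xi$ be $\xi$ minus its value with $e'_r$ in place of $e_r$. Let $\bar\nabla_r\xi$ be the same difference after every $e_s$, $s>r$, has been replaced by $e'_s$.

Given $(e_s)_{s\le r}$ and $e'_r$, the variables $\bar\nabla_r\xi$ and $\nabla_r\xi'$ are independent. It follows that $\mathbf E\bar\nabla_r\xi\nabla_r\xi'=2\mathbf E\mathcal P_r\xi\mathcal P_r\xi'$. For $\xi,\xi'\in L^2$ we obtain
$$\operatorname{Cov}(\xi,\xi')=\tfrac12\sum_r\mathbf E\,\bar\nabla_r\xi\,\nabla_r\xi'. \tag{11}$$

Put $x_r^a=\nabla_r\epsilon_{r+a}$ and $\bar x_r^a=\bar\nabla_r\epsilon_{r+a}$, extending errors and weights by zero outside $[1,n]$. Abbreviate the vectors $\nabla_rW$ and $\bar\nabla_rW$ to $\nabla_r$ and $\bar\nabla_r$. They have the same law, and
$$\nabla_{ri}=\sum_{a\ge0}v_{i,r+a}x_r^a,\qquad\bar\nabla_{ri}=\sum_{a\ge0}v_{i,r+a}\bar x_r^a .$$
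Both $x_r^a$ and $\bar x_r^a$ have $L^m$ norm at most $\delta_a$. Resampling the pair $(e_s,e'_s)$ changes either of them, in $L^m$, by at most
$$2\min(\delta_a,\delta_{r+a-s}). \tag{12}$$
The first bound is the triangle inequality. The second follows by treating the two terms of the difference separately.

*Proof of theorem 2, part 1.* Rescale $v$ so that $W=v^T\epsilon$ has variance one. This changes only constants. Let $g$ be the bounded solution of Stein's equation
$$g'(t)-tg(t)=\mathbf 1_{t\le x}-Prob(N(0,1)\le x).$$
It is classical that $|g'|\le1$, and that $tg(t)$ is increasing and bounded by one in absolute value. So, up to a constant, $g'$ is the difference of two increasing functions bounded by one.

Put $S=\frac12\sum_r\nabla_r\bar\nabla_r$ and $S'=\sum_r\nabla_r|\bar\nabla_r|$. By (11), $\mathbf ES=1$ and
$$\mathbf EWg(W)=\mathbf ESg'(W)+\tfrac12\sum_r\mathbf E\bar\nabla_r\int_{-\nabla_r}^0\{g'(W+t)-g'(W)\}\,dt .$$
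For an increasing function $f$,
$$\Big|\int_{-\nabla_r}^0\{f(W+t)-f(W)\}dt\Big|\le\nabla_r\{f(W)-f(W-\nabla_r)\}.$$
Swapping $e_r$ and $e'_r$ exchanges $W$ and $W-\nabla_r$, and reverses the signs of $\nabla_r$ and $\bar\nabla_r$. Therefore $\mathbf ES'=0$ and
$$\mathbf E|\bar\nabla_r|\nabla_r\{f(W)-f(W-\nabla_r)\}=2\mathbf E|\bar\nabla_r|\nabla_rf(W).$$
The Kolmogorov distance is thus at most $\mathbf E|S-1|+2\mathbf E|S'|$.

Let $u_r=\sum_a\delta_a|v_{r+a}|$. Then $\|\nabla_r\|_4\le u_r$ and $|u|_4\le C|v|_4$. By (12), resampling $(e_s,e'_s)$ changes $S$ or $S'$ in $L^2$ by at most
$$C\sum_{a,a'\ge0}\min(\delta_a,\delta_{a'})\,u_{s+a'-a}|v_{s+a'}| .$$
By (8), this sequence in $s$ has Euclidean norm at most $C|u|_4|v|_4$. The Efron–Stein inequality gives $\operatorname{Var}S+\operatorname{Var}S'\le C|v|_4^4$, which proves part 1.

*Part 2.* Append the vectors $-v_i$, so that rectangles become events $\{W\le x\}$. Fix $\zeta\in(0,1)$ and put
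$$\psi=\sqrt\ell/\zeta,\qquad\chi=\psi\ell,\qquad\kappa=\zeta^4\ell^{-7/2}\le1/\chi .$$
Take a smooth decreasing $g_0$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Define
$$f(z)=g_0\Big(\frac\psi\chi\log\sum_ie^{\chi(z_i-x_i)}-1\Big).$$
Then $\mathbf 1_{z\le x}\le f(z)\le\mathbf 1_{z\le x+(2/\psi)\mathbf 1}$ and $\sum_{i,j}|\partial_{ij}f|\le C\psi^2\ell$. There are also functions $U_{ijk}$ with
$$|\partial_{ijk}f(z+z')|\le U_{ijk}(z)\quad\text{for }|z'|_\infty\le1/\chi,\qquad\sum_{i,j,k}U_{ijk}\le C\psi^3\ell^2 .$$
These bounds follow by differentiation as in [17], since such a shift changes each normalized exponential weight by a factor of at most $e^2$.

Let $Z$ be an independent centered normal vector with the covariance $\Omega$ of $W$. Put $Z_t=\sqrt tW+\sqrt{1-t}Z$. Gaussian integration by parts and (11) give
$$2\frac d{dt}\mathbf Ef(Z_t)=\frac1{2\sqrt t}\sum_{r,i}\mathbf E\bar\nabla_{ri}\{\partial_if(Z_t)-\partial_if(Z_t-\sqrt t\nabla_r)\}-\sum_{i,j}\Omega_{ij}\mathbf E\partial_{ij}f(Z_t).$$
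Expand the braces to first order at $Z_t$. Bound the remainder using $U_{ijk}(Z_t)$ when $|\nabla_r|_\infty\le\kappa$, and using second derivatives otherwise. With $S_{ij}=\frac12\sum_r\bar\nabla_{ri}\nabla_{rj}$, this yields
$$\begin{aligned}|\mathbf Ef(W)-\mathbf Ef(Z)|\le{}&C\psi^2\ell\,\mathbf E\max_{i,j}|S_{ij}-\Omega_{ij}|+C\psi^3\ell^2\kappa\,\mathbf E\max_i\sum_r(\nabla_{ri}^2+\bar\nabla_{ri}^2)\\&+C\psi^2\ell\,\kappa^{2-m}\sum_r\mathbf E|\nabla_r|_\infty^m .\end{aligned}\tag{13}$$

By (11),
$$S_{ij}-\Omega_{ij}=\tfrac12\sum_{a,a'}\sum_rv_{i,r+a}v_{j,r+a'}\big(\bar x_r^ax_r^{a'}-\mathbf E\bar x_r^ax_r^{a'}\big).$$
For fixed $a,a'$, each coefficient vector has norm at most $c^*$. Apply lemma 1.2(b) with $q=m/2$, and sum using (12) and (8). The first expectation in (13) is then at most $CD\sqrt\ell c^*$.

The same argument applies to the products $x_r^ax_r^{a'}$ and $\bar x_r^a\bar x_r^{a'}$. It bounds the second expectation by $C+CD\sqrt\ell c^*$. Finally, Minkowski's and Young's inequalities give
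$$\sum_r\mathbf E|\nabla_r|_\infty^m\le C\sum_t\max_i|v_{it}|^m\le C\min(p_1,n)(c^*)^{m-2}\le C(Dc^*)^{m-2}.$$

For large $n$ we have $Dc^*\le\kappa$. Since $m\ge4$, (13) is then at most
$$C\zeta^{-2}\ell^{5/2}Dc^*+C\zeta+C\zeta^{-10}\ell^9(Dc^*)^2=C\zeta+o(1).$$
By (6), removing the smoothing costs another $C\zeta$, uniformly in $x$. Let $\zeta\to0$. ∎

## C Proof of theorem 3

The lower bound needs the extremal matrix in (2) to be realized by a causal process in $\mathcal E$.

**Lemma 3.** *Let $\theta=2^{-\alpha-5}$, $\Delta\in\mathcal D$ and $\|R\Delta R\|_F\le1$. Then $\mathcal E$ contains errors with laws $N(0,I)$ and $N(0,I+\theta\Delta)$. For least squares, the corresponding laws $P_0,P_1$ of $W$ satisfy*
$$\mathfrak r(\widehat P)\ge\tfrac14\operatorname{dist}(P_0,P_1)\quad\text{for every }\widehat P .$$

*Proof.* In a matrix product, a total lag of at least $k$ requires a lag of at least $k/2$ in one factor. Hence
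$$\|SS'\|_{(\alpha)}\le2^{\alpha+2}\|S\|_{(\alpha)}\|S'\|_{(\alpha)} .$$
Let $\operatorname{low}(S)$ keep the strictly lower triangle of $S$ and half its diagonal. This operation does not increase the norm. The map $L\mapsto\operatorname{low}(\theta\Delta-LL^T)$ therefore preserves the ball $\|L\|_{(\alpha)}\le2\theta$, and has Lipschitz constant at most $1/2$ there. Its fixed point is lower triangular and satisfies
$$(I+L)(I+L)^T=I+\theta\Delta .$$
Take $\epsilon=(I+L)e$ with $e$ standard normal. Then
$$(1+k)^\alpha\sum_{j\ge k}\delta_j\le\sqrt{2m}\,(1+2\theta)\le C_\epsilon,\qquad\lambda_{\min}(\Sigma)\ge1-2\theta\ge c_\Sigma .$$
So $\epsilon\in\mathcal E$. The choice $L=0$ gives white noise.

Give $\beta$ the prior under which $X\beta\sim N(0,tH)$. The two marginal laws of $y$ are $N(0,I+tH)$ and $N(0,I+tH+\theta\Delta)$. Put
$$E_t=\theta(I+tH)^{-1/2}\Delta(I+tH)^{-1/2}.$$
Since $\|E_t\|_{op}\le1/2$, the Kullback–Leibler divergence of the second law from the first is at most $\|E_t\|_F^2/2$. As $t\to\infty$, $E_t\to\theta R\Delta R$. By Pinsker's inequality, the total variation distance is below $1/2$ for large $t$.

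The laws $P_0,P_1$ do not depend on $\beta$. Integrate
$$\operatorname{dist}(\widehat P,P_0)+\operatorname{dist}(\widehat P,P_1)\ge\operatorname{dist}(P_0,P_1)$$
against the minimum of the two marginal densities. This gives $2\mathfrak r(\widehat P)\ge\frac12\operatorname{dist}(P_0,P_1)$. ∎

*Proof of theorem 3, part 1.* Here $D=\ell=1$. Since $\Omega\ge c_\Sigma$,
$$\operatorname{dist}(P^*,N(0,\Omega))\le C|\widehat\Omega-\Omega| .$$
By theorem 1.1, the right side has mean at most $C\omega$. Theorem 2.1 and (3) give $\operatorname{dist}(\mathcal L(W),N(0,\Omega))\le C\omega$. This proves the upper bound.

For the lower bound, apply lemma 3 to a maximizer in (2). Then $P_0=N(0,1)$ and $P_1=N(0,1+\theta\omega)$. As $\omega\le2$, their distance is at least $c\omega$.

*Part 3.* By theorem 1.2, with probability tending to one the algorithm uses the nonrandom matrices $B_{ij}$ associated with $\mathcal N$. Assumption 4 gives $RX\beta=0$ in the selected version, and this is automatic otherwise. Since $\Omega$ is positive semi-definite, step 3 at most doubles the entrywise error. Theorem 1.1 and assumption 3 therefore give
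$$\max_{i,j}|(\widehat\Omega_+)_{ij}-\Omega_{ij}|=o_p(\ell^{-2}).$$
By (7), $\operatorname{dist}(P^*,N(0,\Omega))=o_p(1)$, which proves the first statement.

Theorems 1.2 and 2.2, together with (6), show that the distribution function of $\max_i|\widehat\gamma_i-\gamma_i|/\widehat\tau_i$ is uniformly within $o(1)$ of the continuous function $F$. For any small $\zeta>0$, with probability tending to one, $c^*_{1-\alpha_0}$ lies between the $1-\alpha_0-\zeta$ and $1-\alpha_0+\zeta$ quantiles of $F$. So the coverage is within $\zeta+o(1)$ of $1-\alpha_0$.

For least squares this argument applies to every sequence of parameters and of errors in $\mathcal E$, which gives uniformity.

*Part 2.* If $\omega\to0$, remark 1, the preceding argument and theorem 2.2 give $\mathfrak r(P^*)\to0$. Then also $\inf\mathfrak r(\widehat P)\to0$.

Suppose instead that $\omega\ge c$ along a subsequence. Apply lemma 3 to a maximizer in (2), for a pair $(i,j)$ attaining $\omega$. The covariance matrices of $P_0$ and $P_1$ are bounded, have diagonal entries at least $1/2$, and differ by $\theta\omega$ in entry $(i,j)$. Along a further subsequence, $p_1$ is constant and the two laws converge to distinct normal laws with continuous marginals. Their distance stays bounded away from zero, and so does $\inf\mathfrak r(\widehat P)$. ∎

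## D Proof of theorem 4

Use the notation of remark 2. On symmetric matrices define $\mathcal R(S)=RSR$ and $\mathcal T=\Psi(\mathrm{Id}-\nu\mathcal R)$.

**Lemma 4.** *If $h_k\le h<1/2$, then $\mathcal T$ has norm at most $1-\kappa^2/4$, both for $\|\cdot\|_F$ and for $\|\cdot\|_{op}$.*

*Proof.* The weights of $\Phi_a$ form a correlation matrix. So $\Phi_a$ is self-adjoint, preserves positivity, trace and the identity, and contracts both norms. It also satisfies Kadison's inequality $\Phi_a(S)^2\preceq\Phi_a(S^2)$.

The map $\Phi=\Phi_k$ is the average of $k$ block-diagonal truncations with blocks of length at most $k$. Hence $\|\Phi(H)\|_{op}\le h$. Note also that $\kappa\le\nu\le1$.

*Frobenius norm.* Let $S=\Phi(S_0)$ with $\|S_0\|_F=1$. Then $\operatorname{tr}(HS^2)\le\operatorname{tr}(\Phi(H)S_0^2)\le h$, so $\|RSR\|_F^2\ge\|S\|_F^2-2h$. Consequently
$$\|S-\nu RSR\|_F^2=\|S\|_F^2-(2\nu-\nu^2)\|RSR\|_F^2\le1-(2\nu-\nu^2)\kappa\le1-\kappa^2 .$$
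Taking adjoints bounds the norm of $\Phi(\mathrm{Id}-\nu\mathcal R)$ by $\sqrt{1-\kappa^2}$.

*Operator norm.* For a unit vector $x$, write $\Phi(xx^T)=\sum_i\pi_iz_iz_i^T$, with unit vectors $z_i$ and probability weights $\pi_i$. Put $r_i=|Rz_i|_2^2$. Then $\sum_i\pi_ir_i=1-x^T\Phi(H)x\ge1-h$.

The matrix $z_iz_i^T-\nu Rz_iz_i^TR$ has rank at most two. Its squared nuclear norm is $f(r_i)$, where
$$f(r)=(1+\nu r)^2-4\nu r^2 .$$
This function is concave, decreases on $[1/2,1]$, and has $f(1-h)=1-\kappa^2$. Therefore
$$|x^T\Phi(S-\nu RSR)x|\le\|S\|_{op}\sum_i\pi_i\sqrt{f(r_i)}\le\sqrt{1-\kappa^2}\,\|S\|_{op}.$$

In both norms, $\|\Psi-\Phi\|\le2/(L-1)=\kappa^2/8$ and $\|\mathrm{Id}-\nu\mathcal R\|\le2$. Thus $\|\mathcal T\|\le\sqrt{1-\kappa^2}+\kappa^2/4\le1-\kappa^2/4$. ∎

**Lemma 5.** *For the design of theorem 4.2, put $d=n-p$. With probability tending to one,*
$$\|\Delta\|_F\le C\frac nd\big(1+\|R\Delta R\|_F\big)\qquad\text{for all }\Delta\in\mathcal D .$$

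*Proof.* The case $d=1$ follows from (9), so let $d\ge2$ and $d'=\lfloor d/2\rfloor$. Write $\Delta_j=\Delta^{[2^j]}$ for $j\ge0$, and $\Delta_{-1}=0$.

*Step 1: a uniform deviation bound.* Let $G_0$ be an $n\times d'$ standard normal matrix. Let $\Lambda$ be a fixed linear map into matrices with $n$ rows, such that $\|\Lambda S\|_{op}\le\varrho\|S\|_{op}$. We claim that, with probability at least $1-4e^{-n}$, every $\Delta\in\mathcal D$ satisfies
$$\big|\|G_0^T\Lambda\Delta\|_F^2-d'\|\Lambda\Delta\|_F^2\big|\le C\big(\varrho\sqrt{nd'}\max_j\|\Lambda\Delta_j\|_F+\varrho^2n\big). \tag{14}$$

Consider the symmetric bilinear form
$$Q(S,S')=\operatorname{tr}\{(\Lambda S)^T(G_0G_0^T-d'I)\Lambda S'\}.$$
Bernstein's inequality for Gaussian quadratic forms gives, with probability at least $1-2e^{-x}$,
$$|Q(S,S')|\le C\varrho\sqrt x\,\|S\|_{op}\big(\sqrt{d'}\|\Lambda S'\|_F+\varrho\sqrt x\,\|S'\|_{op}\big).$$
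The right side is a norm of $S$ times a norm of $S'$.

The symmetric matrices supported on $|s-t|<2^j$ form a space of dimension at most $n2^j$. In it, each of the two unit balls has a $1/4$-net with at most $9^{n2^j}$ points. Take $x=6n2^j$. After doubling $C$, the bound holds on the whole space, except with probability $2e^{-n2^j}$.

Take a union bound over $j$, and write
$$Q(\Delta,\Delta)=\sum_jQ(\Delta_j-\Delta_{j-1},\Delta_j+\Delta_{j-1}).$$
Since $\|\Delta_j-\Delta_{j-1}\|_{op}\le C2^{-j\alpha}$ and $\alpha>1$, summation gives (14).

*Step 2: two applications.* Scale $A$ so that $\|A^{-1}\|_{op}=1$. Put $\widetilde\Delta=A^{-1}\Delta A^{-T}$ and $f=\|\Delta\|_F$, so that $cf\le\|\widetilde\Delta\|_F\le f$.

The range of $R$ has the law of the column space of $A^{-T}G$, where $G$ is $n\times d$ standard normal. Let $G_1,G_2$ be disjoint sets of $d'$ columns of $G$. With probability tending to one $\|G\|_{op}\le3\sqrt n$, and then
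$$\|G_1^T\widetilde\Delta G_2\|_F\le9n\|R\Delta R\|_F .$$

Apply (14) with $G_0=G_2$, $\Lambda\Delta=\widetilde\Delta$ and $\varrho=1$. This gives
$$\big|\|\widetilde\Delta G_2\|_F^2-d'\|\widetilde\Delta\|_F^2\big|\le C(\sqrt{nd}\,f+n).$$
Because each $\Delta_j$ lies in $\mathcal D$, it also gives $\max_j\|\widetilde{\Delta_j}G_2\|_F\le C(\sqrt d\,f+\sqrt n)$.

Now condition on $G_2$, and apply (14) with $G_0=G_1$, $\Lambda\Delta=\widetilde\Delta G_2$ and $\varrho=3\sqrt n$. This gives
$$\big|\|G_1^T\widetilde\Delta G_2\|_F^2-d'\|\widetilde\Delta G_2\|_F^2\big|\le C(ndf+n^2).$$
The last three displays imply $d^2f^2\le C(n^2\|R\Delta R\|_F^2+ndf+n^2)$, which proves the lemma. ∎

*Proof of theorem 4, part 1.* By lemma 4, the series
$$\mathcal K=\nu\sum_{j\ge0}\mathcal T^j\Psi=\nu(\mathrm{Id}-\mathcal T)^{-1}\Psi$$
converges. Each of its terms is self-adjoint. Put $B=R\,\mathcal K\{(uv^T+vu^T)/2\}R$. Then $\operatorname{tr}(B\Delta)=u^T\mathcal K(R\Delta R)v$. In particular $y^TBy=u^T\widehat\Sigma v$, where $\widehat\Sigma$ is the limit of (5). Direct calculation gives
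$$\mathcal K\mathcal R-\mathrm{Id}=(\mathrm{Id}-\mathcal T)^{-1}(\Psi-\mathrm{Id}).$$

The weights of $\Psi$ lie in $[0,1]$. They equal one at lags up to $k/L$ and vanish from lag $k$ on. Lemma 4 and (9) therefore give, for $\Delta\in\mathcal D$,
$$|\operatorname{tr}(B\Delta)-u^T\Delta v|\le8\kappa^{-2}(k/L)^{-\alpha},\qquad\|B\|_F\le4\kappa^{-2}\sqrt{2k}\,|u|_4|v|_4 .$$
This proves (4).

For lower bounds, take $0<\theta\le2^{-\alpha}$ and
$$\Delta_{st}=\theta k^{-\alpha-1}\operatorname{sign}(v_sv_t)\mathbf 1_{0<|s-t|\le k}. \tag{15}$$
Then $\Delta\in\mathcal D$ and $\|\Delta\|_F^2\le2\theta^2nk^{-2\alpha-1}$. Take $\theta=2^{-\alpha}$ and $k=\lceil n^{1/(2\alpha+1)}\rceil$, so that $\Delta$ is feasible in (2). If $|v_t|\asymp n^{-1/2}$, then $v^T\Delta v\ge ck^{-\alpha}$, which matches (4).

*Part 2.* Lemma 5, (2) and (9) show that, with probability tending to one, for all $u,v,k,w$,
$$\omega_w(u,v)\le C\Big(k^{-\alpha}+w\frac nd\sqrt k\,|u|_4|v|_4\Big). \tag{16}$$

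We next bound the weights. Each $v_i$ has the law of $\Pi\xi/|\Pi\xi|_2$. Here $\Pi$ is an orthogonal projection of rank at least $n/2$, and $\xi$ is an independent centered normal vector whose covariance has bounded condition number. There are two cases.

* If $p\le n/2$, rotate the columns of $Z$ so that the contrast is a multiple of the first coefficient in the regression on $AZ$. Take $\xi$ to be the first column of $AZ$, and let $\Pi$ project off the others.
* If $p>n/2$, the weight vector is proportional to $HA^{-T}u$, where $u=Z(Z^TZ)^{-1}\Gamma^{-T}M_{i,\mathcal N}$. Given the column space of $Z$, the direction of $u$ is uniform in that space, and $HA^{-T}$ annihilates its orthogonal complement. Take $\Pi=H$ and $\xi=A^{-T}g$, with $g$ an independent standard normal vector.

After scaling, the coordinates of $\Pi\xi$ are conditionally normal with bounded variances. Also $|\Pi\xi|_2^2\ge cn$, except with probability $e^{-cn}$. Hence
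$$|v_i|_4^2=O_p(n^{-1/2}),\qquad c^*=O_p\big(\sqrt{\log(np_1)/n}\big)\ \text{ if }\log p_1=o(n). \tag{17}$$

For (b), put $a_n=n^{1/2+2/m}\log^5(np_1)/d$, which tends to zero. By (17), $D\ell^{9/2}c^*=O_p(a_n)$. In (16), take $k=\lceil\ell^2/a_n\rceil$ and use $|v_i|_4|v_j|_4\le c^*$. This gives $\ell^2\max_{i,j}\omega_{D\ell}(v_i,v_j)=O_p(\sqrt{a_n})$.

For (a), take $k=\lceil(d^2/n)^{1/(2\alpha+1)}\rceil$, so that $k^{-\alpha}\asymp r_n$. The upper bound follows from (16), (17) and $\omega\le2$.

For the lower bound, let $A=I$ and $v=v_1$. By rotation invariance, $v$ is uniform on the sphere. Given $v$, the range of $R$ is spanned by the first $d$ vectors of a uniformly distributed orthonormal basis $(o_j)$ of $v^\perp$.

Take $\Delta$ from (15). Its compression to $v^\perp$ has trace $-v^T\Delta v$, which is at most $\|\Delta\|_F$ in absolute value. The fourth moments of the uniform law on the sphere, and exchangeability of the $o_j$, give
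$$\mathbf E\{(o_1^T\Delta o_1)^2\mid v\}\le\frac{3\|\Delta\|_F^2}{(n-1)^2},\qquad\mathbf E\{(o_1^T\Delta o_2)^2\mid v\}\le\frac{\|\Delta\|_F^2}{(n-1)(n-2)} .$$
Therefore
$$\mathbf E\|R\Delta R\|_F^2\le C(d/n)^2\theta^2nk^{-2\alpha-1}\le C\theta^2 .$$

Write $v=g/|g|_2$ with $g$ standard normal. The sum $\sum_{0<|s-t|\le k}|g_sg_t|$ has mean $(4/\pi+o(1))nk$ and variance $O(nk^2)$. Thus $v^T\Delta v=\theta k^{-\alpha}(4/\pi+o_p(1))$. By (2) and Markov's inequality,
$$Prob(\omega\ge\theta k^{-\alpha})\ge1-C\theta^2-o(1).$$
Since $\theta$ can be arbitrarily small, $1/\omega=O_p(1/r_n)$. ∎
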